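\documentclass[a4paper,11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\vol}{vol}

\newcommand{\es}{\varepsilon_s}
\newcommand{\snr}{\mathsf{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimality of the Rate $\frac{1}{2}\log(1+\es)$ in the Worst-Case Shot-Noise Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
The rate $\frac12\log(1+\es)$, known as a lower bound for the discrete-time Poisson channel with average energy $\es$, is shown to be the exact capacity of a worst-case shot-noise channel under randomized coding. In this channel, an adversary who sees the transmitted word may output any real vector that, up to a vanishing tolerance, conserves the energy and has a Pearson statistic no larger than that of Poisson noise. With an extra noise variance $\sigma^2$ and one more moment condition, the capacity is $\frac12\log\bigl(1+(\sqrt{\es+\sigma^2}-\sigma)^2\bigr)$. This rate is also achievable in the Poisson channel with any independent additive noise of variance $\sigma^2$. The converse rests on an analogue of Rogers' sphere-covering theorem for Pearson's distance. The same method gives, within a factor polynomial in the alphabet size, the number of R\'enyi balls of any order $\alpha>1$ and any radius needed to cover the probability simplex.
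\end{abstract}

\section{Introduction}

In the discrete-time Poisson (DTP) channel, an input energy $x\geq0$ produces a photon count with distribution
\begin{equation}
 W(y|x)=e^{-x}\frac{x^y}{y!}.
\end{equation}
A receiver usually sees this count plus an independent noise $Z$, such as Poisson dark counts or geometrically distributed thermal photons. Let $\sigma^2<\infty$ be the variance of $Z$, and let $Y$ be the total output minus $\E[Z]$. Then
\begin{equation}\label{eq:moments}
 \E[Y|X=x]=x,\qquad \E\bigl[(Y-x)^2|X=x\bigr]\leq x+\sigma^2 .
\end{equation}
The average input energy is limited to $\es>0$. We use natural logarithms and write vectors in boldface.

The capacity of this channel has no known closed form. Lapidoth and Moser \cite{LM} showed that, for a fixed dark current, it is $\frac12\log\es+o(1)$ at high energy. For $Z=0$, Martinez \cite{Mar} used a gamma input and a modified minimum-distance decoder to achieve
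\begin{equation}\label{eq:martinez}
 \frac12\log(1+\es)
\end{equation}
at every energy. He pointed out the resemblance to Shannon's formula for the Gaussian channel, and asked for an extension to Poisson or geometric $Z$.

Shannon's formula is also the largest rate that can be guaranteed against all additive noises of a given power \cite{HN,Lap}. It has a geometric explanation \cite{Sha}: the volume of a Euclidean ball does not depend on its center. Moreover, Rogers \cite{Rog} proved that the volume ratio gives, up to a factor polynomial in the dimension, the number of small balls needed to cover a large one. Shot noise lacks the translation invariance behind these facts, and we know of no comparable results for it. The arbitrarily varying Poisson channel of Bross and Shamai \cite{BS} is a different, continuous-time model. The closest work on covering is by Tang \cite{Tang}, for the Kullback--Leibler divergence on $k$ letters. It places the best radius attainable with $M$ centers between quantities of order
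\begin{equation}\label{eq:tang}
 M^{-2/(k-1)}\quad\text{and}\quad M^{-2/(k-1)}\log k ;
\end{equation}
see \cite[Remark~8]{ATP}. These bounds do not determine the number of nats per letter.

In this paper, we show that Eq.~\eqref{eq:martinez} is an exact capacity, namely that of an adversarial channel constrained only by the total energy and by Pearson's statistic, when codes may be randomized. Theorem~\ref{thm:main} gives the corresponding formula for every $\sigma$, and its direct part answers the question in \cite{Mar}. The reason is geometric: Pearson balls have exactly the Euclidean volume and satisfy a form of Rogers' theorem (Theorem~\ref{thm:rogers}). The method also determines the covering number of the simplex for every R\'enyi divergence of order $\alpha>1$, within a factor polynomial in $k$ (Theorem~\ref{thm:renyi}).

\section{Main Result}

We define an equivalent signal-to-noise ratio $\snr$ and two parameters $u$, $v$ by
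\begin{equation}\label{eq:snr}
 \snr=\bigl(\sqrt{\es+\sigma^2}-\sigma\bigr)^2,\qquad u=\sigma\sqrt\snr,\qquad v=\snr+\sigma\sqrt\snr .
\end{equation}
Thus $\es=\snr+2\sigma\sqrt\snr=u+v$, and $\snr=\es$ when $\sigma=0$. For $x>0$ and real $y$, Pearson's distance is
\begin{equation}
 d(x,y)=\frac{(x-y)^2}{x}.
\end{equation}
The analysis in \cite{Mar} relies on the integral \cite[Eq.~3.471-15]{GR}
\begin{equation}\label{eq:table}
 \int_0^\infty e^{-ax-b/x}\frac{dx}{\sqrt x}=\sqrt{\frac\pi a}\,e^{-2\sqrt{ab}},\qquad a>0,\ b\geq0 .
\end{equation}
It implies that, for $t>0$,
\begin{equation}\label{eq:gauss}
 \int_0^\infty e^{-td(x,y)}\frac{dx}{\sqrt x}\leq\sqrt{\frac\pi t},\qquad\text{with equality if }y\geq0 .
\end{equation}

As input we take the reciprocal inverse Gaussian density
\begin{equation}\label{eq:input}
 P_X(x)=\frac{1}{\sqrt{2\pi vx}}\,e^{-\frac{d(x,u)}{2v}},
\end{equation}
which is the gamma density of \cite{Mar} when $\sigma=0$. Differentiating Eq.~\eqref{eq:table} gives $\E[X]=u+v$ and, if $u>0$, $\E[1/X]=1/u$. Hence, for all $\sigma\geq0$,
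\begin{equation}\label{eq:inputmoments}
 \E[X]=\es,\qquad \E[d(X,u)]=v,\qquad \E\Bigl[1+\frac{\sigma^2}{X}\Bigr]=\frac v\snr .
\end{equation}
The decoder shrinks each output towards $u$,
\begin{equation}\label{eq:decoder}
 \hat y_i=\frac{\snr\,y_i+u}{1+\snr},
\end{equation}
and selects a codeword that minimizes $\sum_i d(x_i,\hat y_i)$.

We now describe the worst-case channel. To each word $\bx\in(0,\infty)^n$ we attach the inner product
\begin{equation}
 \langle\mathbf f,\mathbf g\rangle_\bx=\frac1n\sum_{i=1}^n\frac{f_ig_i}{x_i}
\end{equation}
and its norm $\|\cdot\|_\bx$. Let $\bw=\by-\bx$ be the noise, and $\one$ the all-one vector. Then $\|\bx\|_\bx^2$ is the average energy, $\langle\bw,\bx\rangle_\bx$ is the average of the noise, and $n\|\bw\|_\bx^2$ is Pearson's statistic. Under Eq.~\eqref{eq:moments}, the mean of $\|\bw\|^2_\bx$ is at most
\begin{equation}
 N(\bx)=1+\frac1n\sum_{i=1}^n\frac{\sigma^2}{x_i}.
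\end{equation}
For $0<\delta\leq1$, a channel from $(0,\infty)^n$ to $\mathbb R^n$ is called \emph{$\delta$-admissible} if its noise always satisfies
\begin{equation}\label{eq:admissible}
 \|\bw\|_\bx^2\leq(1+\delta)N(\bx),\qquad
 |\langle\bw,\bx\rangle_\bx|\leq\delta,\qquad
 \sigma|\langle\bw,\one\rangle_\bx|\leq\delta N(\bx).
\end{equation}
The last condition is void when $\sigma=0$. Subject to these conditions, the noise may depend in any way on the whole transmitted word.

The encoder and decoder share a random key, hidden from the channel, and every codeword has average energy at most $\es$. Let $\mathrm C_\delta$ be the supremum of the rates at which the error probability, averaged over messages and keys, can be made to vanish uniformly over all $\delta$-admissible channels. The \emph{worst-case capacity} is the monotone limit $\mathrm C_{\rm w}=\lim_{\delta\downarrow0}\mathrm C_\delta$. Below, $C,C_0,C_1,\dots$ denote absolute constants.

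\begin{theorem}\label{thm:main}
Let $\es>0$ and $\sigma\geq0$, and let $\snr$ be given by Eq.~\eqref{eq:snr}.
\begin{enumerate}
\item[(a)] The rate $\frac12\log(1+\snr)$ is achievable in every memoryless channel that satisfies Eq.~\eqref{eq:moments}.
\item[(b)] The worst-case capacity is $\mathrm C_{\rm w}=\frac12\log(1+\snr)$.
\item[(c)] For every $\delta$ and $n$, some deterministic $\delta$-admissible channel maps all words of average energy at most $\es$ to at most $K(n+1)^C(1+\snr)^{n/2}$ outputs, where $K$ depends only on $\es$, $\sigma$ and $\delta$.
\end{enumerate}
\end{theorem}

Part (a) covers Poisson noise of mean $\varepsilon_n$, with $\sigma^2=\varepsilon_n$, and geometric noise of mean $\varepsilon_n$, with $\sigma^2=\varepsilon_n(1+\varepsilon_n)$. Part (c) is a strong converse. For each value of the key, the number of correctly decoded messages is at most the number of outputs. The probability of correct decoding therefore vanishes exponentially at all rates above $\frac12\log(1+\snr)$. We prove achievability here and part (c) in Section~\ref{sec:cover}.

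\begin{proof}[Proof of achievability]
Let $\mathcal T$ be the set of words such that
\begin{equation}
 \|\bx\|_\bx^2\leq\es,\qquad \bigl|\|\bx-u\one\|_\bx^2-v\bigr|\leq\delta,\qquad N(\bx)\leq\frac v\snr+\delta .
\end{equation}
By Eq.~\eqref{eq:inputmoments}, the central limit theorem and the law of large numbers, $P_X^n(\mathcal T)\to1/2$. Take $n$ so large that this probability exceeds $1/3$, and draw the codewords independently from $P_X^n$ conditioned on $\mathcal T$. The codebook is the key.

Suppose that $\bx$ is sent and that Eq.~\eqref{eq:admissible} holds. Since $u=\sigma\sqrt\snr$, we have $|\langle\bw,\bx-u\one\rangle_\bx|\leq\delta+\delta\sqrt\snr N(\bx)$. Therefore
\begin{align}
 \|\hat\by-\bx\|_\bx^2
 &=\frac{\snr^2\|\bw\|_\bx^2-2\snr\langle\bw,\bx-u\one\rangle_\bx+\|\bx-u\one\|_\bx^2}{(1+\snr)^2}\notag\\
 &\leq\frac{v}{1+\snr}+K'\delta=:D,
\end{align}
where $K'$ depends only on $\es$ and $\sigma$. An error requires another codeword $\bx'$ with $\|\hat\by-\bx'\|^2_{\bx'}\leq D$.

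Let $\vol$ denote the measure $\prod_i dx_i/\sqrt{x_i}$. By Markov's inequality and Eq.~\eqref{eq:gauss} with $t=1/(2D)$, the set of such $\bx'$ has volume at most $(2\pi eD)^{n/2}$. Each competing codeword is independent of $\hat\by$, and its density with respect to $\vol$ is at most $3(2\pi v)^{-n/2}e^{-n(v-\delta)/(2v)}$. With $\lceil e^{nR}\rceil$ codewords, the error probability is thus at most
\begin{equation}
 3e^{nR}\Bigl(\frac Dv\,e^{\delta/v}\Bigr)^{n/2}.
\end{equation}
If $R<\frac12\log(1+\snr)$ and $\delta$ is small, this vanishes. Hence $\mathrm C_{\rm w}\geq\frac12\log(1+\snr)$.

For part (a), feed the memoryless channel with independent inputs of density $P_X$. By Eqs.~\eqref{eq:moments} and \eqref{eq:inputmoments}, $(Y-X)^2/X$ has mean at most $v/\snr$. The variables $Y-X$ and $\sigma(Y-X)/X$ are integrable, by the Cauchy--Schwarz inequality, and have mean zero. By the law of large numbers, Eq.~\eqref{eq:admissible} holds with probability tending to one, and this remains true after conditioning on $\mathcal T$. The average error probability of the random code therefore vanishes, and so does that of some sequence of deterministic codes.
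\end{proof}

\section{Sphere Covering}\label{sec:cover}

For $\bc\in[0,\infty)^n$ and $r>0$, the Pearson ball of center $\bc$ and radius $r$ is
\begin{equation}
 B(\bc,r)=\bigl\{\bx\in(0,\infty)^n:\|\bx-\bc\|_\bx\leq r\bigr\}.
\end{equation}
Its shape changes with the center. Far from the boundary of the orthant it is nearly an ellipsoid, whereas $B(\mathbf 0,\sqrt{\es})$ is the simplex of all words that meet the energy constraint.

\begin{theorem}\label{thm:rogers}
For every $n$, $\bc$ and $r$, $\vol B(\bc,r)$ equals the Lebesgue volume of a Euclidean ball of radius $r\sqrt n$ in $\mathbb R^n$. For $0<\rho<1$, the least number $M$ of Pearson balls of radius $\rho r$ that cover $B(\bc,r)$ satisfies
\begin{equation}
 \rho^{-n}\leq M\leq(n+1)^C\rho^{-n}.
\end{equation}
\end{theorem}

The upper bound comes from a lemma that turns a one-dimensional integral identity into a covering. For later use, we state it for the power divergences \cite{CR}
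\begin{equation}\label{eq:power}
 d_\alpha(p,q)=\beta p^\alpha q^{1-\alpha}-\gamma p+q,\qquad \alpha>1,\quad\beta=\frac1{\alpha-1},\quad\gamma=\frac\alpha{\alpha-1}.
\end{equation}
Here $p,q\geq0$, and $p^\alpha0^{1-\alpha}$ is zero for $p=0$ and infinite otherwise. These functions are non-negative, convex and homogeneous of degree one, and $d(x,y)=d_2(y,x)$.

\begin{lemma}\label{lem:cover}
Let $\Delta(x,y)$ be either $d_\alpha(x,y)$ or $d_\alpha(y,x)$, let $0<\rho<1$, and let $g_1,\dots,g_n$ be non-negative functions on $(0,\infty)$. Suppose that for all $i$, $t>0$ and $L\geq1$ there are a number $\rho_L\in[\rho/L,\rho]$ and a probability measure $Q_{i,t,L}$ on $[0,\infty)$ such that
\begin{equation}\label{eq:soft}
 \int e^{-t\Delta(x,y)}\,Q_{i,t,L}(dy)=\rho_L\,e^{-tg_i(x)/L}\qquad\text{for all }x>0 .
\end{equation}
Then, for every $T>0$, there is a set of at most $(n+1)^C\rho^{-n}$ points of $[0,\infty)^n$ with the following property. Whenever $\bx\in(0,\infty)^n$ and $\sum_ig_i(x_i)\leq T$, some $\by$ in the set has $\sum_i\Delta(x_i,y_i)\leq T$.
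\end{lemma}

Integrals like that in Eq.~\eqref{eq:soft} appear in the optimality conditions of rate-distortion theory \cite{Ber}. The difficulty is that the right value of $t$ depends on $\bx$, and that the constraint must hold for every $\bx$. We deal with it by raising $t$ one coordinate at a time. The centers are then chosen at random and the gaps repaired, as is usual in covering problems. This last step uses the $\epsilon$-net theorem \cite{HW,BEHW}: if a countable family of events has Vapnik--Chervonenkis (VC) dimension at most $s$, and each event has probability at least $\lambda$, then
\begin{equation}\label{eq:net}
 \frac{C_0}{\lambda}\Bigl(s\log\frac2\lambda+\log\frac1\zeta\Bigr)
\end{equation}
or more independent samples meet all the events with probability at least $1-\zeta$.

\begin{proof}
Dividing $\Delta$ and the $g_i$ by $T$, we may assume $T=1$. Since $\Delta$ is continuous in $x>0$, it is enough to treat a countable dense set of the words $\bx$ in question. Put
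\begin{equation}
 m=n+1,\qquad\eta=7\log m,\qquad J=\lceil n\eta\rceil .
\end{equation}
As $J\leq7m\log m$ and $m\geq2$, we have $2e^{-\eta}\leq1/(emJ)$. For $t=1,\dots,J$, let
\begin{equation}
 \bar Q_{i,t}=\frac nmQ_{i,t,1}+\frac1mQ_{i,t,J},\qquad I_t(x)=\{y\geq0:t\Delta(x,y)\leq\eta\}.
\end{equation}
The set $I_t(x)$ is a compact interval containing $x$. By Eq.~\eqref{eq:soft}, for all $x>0$,
\begin{equation}\label{eq:upper}
 \int e^{-t\Delta(x,y)}\,\bar Q_{i,t}(dy)\leq\rho,\qquad\text{and so}\qquad\bar Q_{i,t}\bigl(I_t(x)\bigr)\leq e^\eta\rho .
\end{equation}

\emph{Step 1: truncation.} If $b>0$ lies between $p$ and $q$, then
\begin{equation}
 d_\alpha(p,q)-d_\alpha(p,b)-d_\alpha(b,q)=\beta(p^\alpha-b^\alpha)(q^{1-\alpha}-b^{1-\alpha})\geq0
\end{equation}
for $q>0$. Hence $\Delta(x,y)\geq\Delta(x,b)+\Delta(b,y)$ for $b>0$ between $x$ and $y$; this is trivial when the left side is infinite. If $y\notin I_t(x)$, the endpoint $b$ of $I_t(x)$ on the side of $y$ is positive and has $t\Delta(x,b)=\eta$. Thus $e^{-t\Delta(x,y)}\leq e^{-\eta}e^{-t\Delta(b,y)}$. By Eq.~\eqref{eq:upper} at the point $b$, each side of the complement of $I_t(x)$ contributes at most $e^{-\eta}\rho$ to the integral. Consequently, when $g_i(x)\leq1$,
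\begin{equation}\label{eq:trunc}
 \int_{I_t(x)}e^{-t\Delta(x,y)}\,\bar Q_{i,t}(dy)
 \geq\frac nm\rho e^{-tg_i(x)}+\frac{\rho}{emJ}-2e^{-\eta}\rho
 \geq\frac nm\rho e^{-tg_i(x)} .
\end{equation}

\emph{Step 2: a random center.} Fix $\bx$ with $\sum_ig_i(x_i)\leq1$. For all $i$ and $t$, draw independently $Y_{i,t}$ from the law proportional to $e^{-t\Delta(x_i,y)}\bar Q_{i,t}(dy)$ on $I_t(x_i)$.

Let $\boldsymbol\tau^0=(1,\dots,1)$. Obtain $\boldsymbol\tau^1,\boldsymbol\tau^2,\dots$ by adding one to a single entry at each step, in cyclic order, until $(J,\dots,J)$ is reached. There are at most $nJ$ such vectors, and they do not depend on $\bx$. Put
\begin{equation}
 \mathbf Y^j=(Y_{i,\tau_i^j})_{i=1}^n,\qquad
 \bar Q^j=\prod_{i=1}^n\bar Q_{i,\tau_i^j},\qquad
 \Sigma_j=\sum_{i=1}^n\Delta(x_i,Y_i^j).
\end{equation}
By Eq.~\eqref{eq:trunc} and $(m/n)^n\leq e$, the density of $\mathbf Y^j$ with respect to $\bar Q^j$ is at most
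\begin{equation}\label{eq:density}
 e\rho^{-n}\exp\Bigl(\sum_i\tau_i^j\bigl(g_i(x_i)-\Delta(x_i,y_i)\bigr)\Bigr).
\end{equation}

At the last step $\Sigma_j\leq n\eta/J\leq1$, so there is a first index $j^*$ with $\Sigma_{j^*}\leq1$. We claim that, on the event $j^*=j$, the sum in Eq.~\eqref{eq:density} is at most $1+\eta$ at $\by=\mathbf Y^j$. This is clear for $j=0$. For $j\geq1$, let step $j$ raise an entry from $t$ to $t+1$. The term removed from $\Sigma_{j-1}>1$ is at most $\eta/t$, so $\Sigma_j>1-\eta/t$. All entries of $\boldsymbol\tau^j$ are $t$ or $t+1$, and the sum is therefore at most $(t+1)-t\Sigma_j\leq1+\eta$, as claimed.

Now define
\begin{equation}
 G_j(\bx)=\Bigl\{\by\in\prod_iI_{\tau_i^j}(x_i):\sum_i\Delta(x_i,y_i)\leq1\Bigr\}.
\end{equation}
The claim gives $\Pr[j^*=j]\leq e^{2+\eta}\rho^{-n}\bar Q^j(G_j(\bx))$. Summing over $j$, we find an index $j=j(\bx)$ with
\begin{equation}\label{eq:omega}
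 \bar Q^j\bigl(G_j(\bx)\bigr)\geq\omega:=\frac{\rho^n}{e^{2+\eta}nJ}.
\end{equation}

\emph{Step 3: a finite set of centers.} Fix $j$. We need a set that meets $G_j(\bx)$ for every $\bx$ with $j(\bx)=j$. Each $G_j(\bx)$ is the intersection of a box with a half-space in $n+1$ fixed functions of $\by$, namely $\sum_iy_i$ and either the $y_i^{1-\alpha}$ or the $y_i^\alpha$. Boxes have VC dimension $2n$ and these half-spaces at most $n+2$. By Sauer's lemma, the intersections have VC dimension $O(n)$.

Represent $\bar Q^j$ as the image of the uniform law on $(0,1)^n$ under the coordinatewise quantile map, and replace the sets by their preimages. This does not increase the VC dimension. Each set now has Lebesgue measure at least $\omega$. By Eq.~\eqref{eq:upper}, it lies in a box with sides at most $\ell=\min\{1,e^\eta\rho\}$.

Let $s=\lfloor1/\ell\rfloor$. Every subinterval of $(0,1)$ of length at most $\ell$ lies in one of the $s$ windows $[a/s,(a+2)/s]\cap(0,1)$, $0\leq a<s$, each of length at most $4\ell$. Call a product of windows a cell. There are at most $\rho^{-n}$ cells, and each of our sets lies in one of them. If a cell $A$ contains one of the sets, its measure satisfies $\omega\leq|A|\leq(4e^\eta\rho)^n$, whence
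\begin{equation}
 1\leq|A|/\omega\leq m^{C_1n}.
\end{equation}
We apply Eq.~\eqref{eq:net} inside $A$ twice. With $\zeta=1/2$, it shows that some $m^{C_2n}$ points suffice to meet all the sets in $A$. With $\zeta=m^{-C_2n}$, it shows that $C_3m^3|A|/\omega$ uniform points of $A$ do so with probability at least $1-\zeta$.

Draw $\lceil C_4m^3/\omega\rceil$ uniform points in the cube, where $C_4=\max\{2C_3,8C_2\}$. By Chernoff's bound, $A$ receives fewer than half of its expected number of points with probability at most $e^{-C_4m^3/8}\leq m^{-C_2n}$. So $A$ contains a missed set with probability at most $2m^{-C_2n}$, and in that case we add at most $m^{C_2n}$ points to repair it. The expected total number of points is at most $\lceil C_4m^3/\omega\rceil+2\rho^{-n}$. Choosing a realization no larger than this, and taking the union over $j$, gives at most $m^C\rho^{-n}$ centers.
\end{proof}

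\begin{proof}[Proof of Theorem~\ref{thm:rogers}]
By the equality case of Eq.~\eqref{eq:gauss}, for all $t>0$,
\begin{equation}
 \int e^{-tn\|\bx-\bc\|_\bx^2}\vol(d\bx)=\Bigl(\frac\pi t\Bigr)^{n/2}=\int_{\mathbb R^n}e^{-t\sum_iz_i^2}\,d\mathbf z .
\end{equation}
Uniqueness of Laplace transforms gives the volume formula, and with it the lower bound on $M$.

For the upper bound, fix $t>0$ and $c\geq0$. Termwise integration shows that the positive measure
\begin{equation}
 \Lambda(dz)=\delta_0(dz)+\sum_{l\geq1}\frac{\bigl(t^2(1-\rho^2)\bigr)^l z^{l-1}}{l!\,(l-1)!}\,dz
\end{equation}
on $[0,\infty)$, where $\delta_0$ is the unit mass at zero, satisfies $\int e^{-tz/x}\Lambda(dz)=e^{t(1-\rho^2)x}$. Let $y(z)=\sqrt{z+\rho^2c^2}$, and let $Q$ be the image of $\rho\,e^{2t\rho^2c-2ty(z)}\Lambda(dz)$ under $z\mapsto y(z)$. Since $d(x,y)=x-2y+y^2/x$,
\begin{equation}\label{eq:pearsonsoft}
 \int e^{-td(x,y)}\,Q(dy)=\rho\,e^{2t\rho^2c-tx-t\rho^2c^2/x}\,e^{t(1-\rho^2)x}=\rho\,e^{-t\rho^2d(x,c)} .
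\end{equation}
Integrating both sides against $dx/\sqrt x$, with Eq.~\eqref{eq:gauss}, shows that $Q$ has total mass one. Eq.~\eqref{eq:pearsonsoft}, with $c=c_i$ and with $\rho/\sqrt L$ in place of $\rho$, is Eq.~\eqref{eq:soft} for $\Delta=d$ and $g_i(x)=\rho^2d(x,c_i)$. Lemma~\ref{lem:cover} with $T=n\rho^2r^2$ completes the proof.
\end{proof}

The adversary of Theorem~\ref{thm:main} quantizes the input with such a covering, and then undoes the shrinkage in Eq.~\eqref{eq:decoder}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\rho^2=1/(1+\snr)$, so that $\rho^2/(1-\rho^2)=1/\snr$. Let $\kappa>0$ be sufficiently small in terms of $\es$, $\sigma$ and $\delta$. Fix $\bx$ with $\|\bx\|_\bx^2\leq\es$. We drop the subscript $\bx$ and write $N=N(\bx)$.

Assume first that $\sigma>0$. Let $h=\|\one\|^{-2}\leq\es$ be the harmonic mean of the $x_i$, so that $N=1+\sigma^2/h$. As $\langle\bx,\one\rangle=1$, the component of $\bx$ orthogonal to $\one$ is $\bx^\perp=\bx-h\one$. Its squared norm satisfies
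\begin{equation}\label{eq:V}
 V:=\|\bx\|^2-h\leq\snr+2\sigma\sqrt\snr-h\leq\snr+\frac{\snr\sigma^2}h=\snr N .
\end{equation}
Round $h$ down to a multiple $h'$ of $\kappa$. Then $\|\bx-h'\one\|^2=V+(h-h')^2/h\leq V+\kappa$.

If $V\leq\delta/2$, the channel outputs $h'\one$. The three left sides in Eq.~\eqref{eq:admissible} are then at most $V+\kappa$, $V+\kappa$ and $\kappa N/\sigma$, so this output is admissible.

If $V>\delta/2$, let $V'$ be the multiple of $\kappa$ in $[V+\kappa,V+2\kappa)$. For each pair $(h',V')$, fix a covering of $B(h'\one,\sqrt{V'})$ given by Theorem~\ref{thm:rogers}. It has a center $\bc$ with
\begin{equation}
 \|\bx-\bc\|^2\leq\rho^2V'\leq\bar\rho^2V,\qquad\bar\rho^2:=\rho^2(1+4\kappa/\delta)<1 .
\end{equation}
In particular $\|\bc\|\leq2\sqrt{\es}$. The component $\bc^\perp=\bc-h\langle\bc,\one\rangle\one$ satisfies $\|\bx^\perp-\bc^\perp\|\leq\bar\rho\|\bx^\perp\|$. Hence $\langle\bc^\perp,\bx^\perp\rangle\geq(1-\bar\rho)V$, and the sine of the angle between the two vectors is at most $\bar\rho$. Set
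\begin{equation}
 a=\frac{V}{\langle\bc^\perp,\bx^\perp\rangle},\qquad\by^*=h\one+a\bc^\perp=a\bc+b\one .
\end{equation}
Then $0<a\leq1/(1-\bar\rho)$ and $|b|\leq h+a\sqrt h\|\bc\|\leq(1+2a)\es$. The noise $\by^*-\bx=a\bc^\perp-\bx^\perp$ is orthogonal to $\one$ and to $\bx^\perp$, hence also to $\bx$. By Eq.~\eqref{eq:V},
\begin{equation}
 \|\by^*-\bx\|^2\leq\frac{\bar\rho^2}{1-\bar\rho^2}\,V\leq\Bigl(1+\frac\delta2\Bigr)N .
\end{equation}
The channel outputs $\by^*$ with $a$ and $b$ rounded down to multiples of $\kappa$. Since $\sigma\|\one\|\leq\sqrt N$, the rounding error $\boldsymbol\xi$ obeys
\begin{equation}
 \|\boldsymbol\xi\|\leq\kappa\Bigl(2\sqrt{\es}+\frac1\sigma\Bigr)\sqrt N,\qquad
 |\langle\boldsymbol\xi,\bx\rangle|\leq\kappa(2\es+1),\qquad
 \sigma|\langle\boldsymbol\xi,\one\rangle|\leq\|\boldsymbol\xi\|\sqrt N .
\end{equation}
Thus Eq.~\eqref{eq:admissible} holds. The output is determined by $\bc$ and by four bounded multiples of $\kappa$, so it takes at most $K(n+1)^C\rho^{-n}$ values.

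If $\sigma=0$, repeat the argument with $h=h'=b=0$, $\bx^\perp=\bx$ and $\bc^\perp=\bc$. Now $V=\|\bx\|^2\leq\es=\snr N$ and $\|\boldsymbol\xi\|\leq2\kappa\sqrt{\es}$. Orthogonality to $\one$ is not needed, because the third condition in Eq.~\eqref{eq:admissible} is void.
\end{proof}

\section{R\'enyi Divergences}

For probability vectors on $k$ letters, the R\'enyi divergence of order $\alpha>1$ is
\begin{equation}
 D_\alpha(\bp\|\bq)=\frac1{\alpha-1}\log\sum_{i=1}^kp_i^\alpha q_i^{1-\alpha}.
\end{equation}
Let $M_\alpha(k,r)$ be the least number of centers $\bq$ such that every $\bp$ has $D_\alpha(\bp\|\bq)\leq r$ for one of them. Define $M'_\alpha(k,r)$ in the same way, with the centers in the first argument.

\begin{theorem}\label{thm:renyi}
For $\alpha>1$ and $r>0$, let $\rho=\rho(r)$ be the solution in $(0,1)$ of
\begin{equation}\label{eq:rho}
 (1-\rho)\bigl(1+(\alpha-1)\rho\bigr)^{\frac1{\alpha-1}}=e^{-r}.
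\end{equation}
Then, for all $k\geq2$, both $M=M_\alpha(k,r)$ and $M=M'_\alpha(k,r)$ satisfy
\begin{equation}
 \frac1{ek}\,\rho^{-(k-1)}\leq M\leq k^{C+2}\rho^{-(k-1)} .
\end{equation}
\end{theorem}

The two exponents thus coincide, although the divergence is not symmetric. For $\alpha=2$ and chi-square radius $e^r-1=1/\es$, the exponent $-\log\rho$ is once more $\frac12\log(1+\es)$. Since $D_2$ dominates the Kullback--Leibler divergence, the upper bound also removes the factor $\log k$ from Eq.~\eqref{eq:tang} for radii $r\leq1$.

The proof uses a stable law and a Poisson mixture of gamma measures. These generate Tweedie exponential families, whose duality is studied by Letac \cite{Let}.

\begin{proof}
We keep $\beta$ and $\gamma$ from Eq.~\eqref{eq:power}, write $|\bx|=\sum_ix_i$, and put
\begin{equation}
 \phi(r)=\gamma(e^{r/\gamma}-1),\qquad\theta(r)=1-e^{-r}.
\end{equation}
The left side of Eq.~\eqref{eq:rho} has derivative $-\alpha\rho(1+\rho/\beta)^{\beta-1}$, which is negative and decreasing. Hence $\rho(r)$ is well defined, and $\theta$ is an increasing convex function of $\rho$ that vanishes at zero. The same is then true of $r$ and $\phi$, which are increasing convex functions of $\theta$. In particular,
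\begin{equation}\label{eq:scaling}
 \text{dividing $r$, $\phi$ or $\theta$ by $L\geq1$ divides $\rho$ by a factor in $[1,L]$.}
\end{equation}

\emph{Two measures.} Let $U$ be the positive stable variable with $\E[e^{-sU}]=e^{-s^{1/\alpha}}$, and let $\nu$ be the law of $\beta^\beta\gamma^{-\gamma}U^{-\beta}$. Let $\mu$ be the image of
\begin{equation}
 \delta_0(dz)+\sum_{l\geq1}\frac{z^{\beta l-1}}{l!\,\Gamma(\beta l)}\,dz
\end{equation}
under $z\mapsto(z/\beta)^{1/\alpha}$. By the definition of $U$ and by termwise integration, respectively, for $p,q\geq0$,
\begin{equation}\label{eq:dual}
 \int e^{-\beta p^\alpha q^{1-\alpha}}\nu(dq)=e^{-\gamma p},\qquad
 \int e^{-\beta p^\alpha q^{1-\alpha}}\mu(dp)=e^{q}.
\end{equation}
We use two classical facts. First, $\E[U^{-s}]=\Gamma(1+\alpha s)/\Gamma(1+s)$ for $s\geq0$ \cite{Zol}. Second \cite[Eq.~(5.61)]{GKP},
\begin{equation}
 \sum_{l\geq0}\binom{\gamma l}{l}\bigl(s(1-s)^\beta\bigr)^l=\frac1{1-\gamma s},\qquad0\leq s<\frac1\gamma .
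\end{equation}
At $s=(1-\rho)/\gamma$, Eq.~\eqref{eq:rho} reads $s(1-s)^\beta=\beta^\beta\gamma^{-\gamma}e^{-r}$. Therefore
\begin{equation}\label{eq:mass}
 \int e^{-\gamma e^{r/\gamma}p}\mu(dp)=\int e^{e^{-r}q}\nu(dq)
 =\sum_{l\geq0}\binom{\gamma l}l\bigl(\beta^\beta\gamma^{-\gamma}e^{-r}\bigr)^l=\frac1{\rho(r)} .
\end{equation}
The first equality follows by integrating $\exp\bigl(-\beta p^\alpha(e^{-r}q)^{1-\alpha}\bigr)$ against $\mu\times\nu$ in both orders, using Eq.~\eqref{eq:dual}.

\emph{Lower bounds.} Let $r'=(1+1/k)r$. Fix a probability vector $\bp$, and let $\by$ have law $\nu^k$. By Eq.~\eqref{eq:dual}, $\sum_ip_i^\alpha y_i^{1-\alpha}$ has the same Laplace transform as $y_1^{1-\alpha}$. Hence
\begin{equation}
 F_\bp(\by)=\Bigl(\sum_ip_i^\alpha y_i^{1-\alpha}\Bigr)^{-\beta}=|\by|\,e^{-D_\alpha(\bp\,\|\,\by/|\by|)}
\end{equation}
has law $\nu$, whatever $\bp$ is. If $M$ centers $\bp$ cover the simplex, then $|\by|\leq e^rF_\bp(\by)$ for one of them. Thus $\exp(e^{-r'}|\by|)\leq\sum_\bp\exp(e^{-r/k}F_\bp(\by))$. Integrating with Eq.~\eqref{eq:mass}, we get
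\begin{equation}\label{eq:lower}
 \rho(r')^{-k}\leq M\rho(r/k)^{-1}.
\end{equation}

Likewise, for a probability vector $\bq$, put $H_\bq(\bx)=(\sum_ix_i^\alpha q_i^{1-\alpha})^{1/\alpha}$. For $\bx\neq\mathbf 0$ this equals $|\bx|e^{D_\alpha(\bx/|\bx|\,\|\,\bq)/\gamma}$. By Eq.~\eqref{eq:dual} and uniqueness of Laplace transforms, the image of $\mu^k$ under $H_\bq$, restricted to finite values, is $\mu$. If $M$ centers $\bq$ cover the simplex, then $\exp(-\gamma e^{r'/\gamma}|\bx|)\leq\sum_\bq\exp(-\gamma e^{r/(k\gamma)}H_\bq(\bx))$, and integration gives Eq.~\eqref{eq:lower} again.

By Eq.~\eqref{eq:scaling}, $\rho(r')\leq(1+1/k)\rho$ and $\rho(r/k)\geq\rho/k$. Both lower bounds follow.

\emph{Upper bounds.} Let $Q$ be the image of $\rho\,e^{e^{-r}q}\nu(dq)$ under $q\mapsto e^{-r}q$. Let $Q'$ be the image of $\rho\,e^{-\gamma e^{r/\gamma}p}\mu(dp)$ under $p\mapsto e^{r/\gamma}p$. Both are probability measures by Eq.~\eqref{eq:mass}, and Eq.~\eqref{eq:dual} gives
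\begin{equation}
 \int e^{-d_\alpha(x,y)}Q(dy)=\rho\,e^{-\phi(r)x},\qquad
 \int e^{-d_\alpha(y,x)}Q'(dy)=\rho\,e^{-\theta(r)x}.
\end{equation}
By homogeneity, scaling the measures by $1/t$ gives Eq.~\eqref{eq:soft} for $L=1$, with $g_i(x)=\phi(r)x$ in the first case and $g_i(x)=\theta(r)x$ in the second. For $L>1$, use the radius at which $\phi$, or $\theta$, is $L$ times smaller, together with Eq.~\eqref{eq:scaling}. So Lemma~\ref{lem:cover} applies in both cases.

R\'enyi balls are closed, so it suffices to cover the probability vectors with positive entries. Divide such a vector by its largest entry to obtain $\bx$, and let $s=|\bx|\in[1,k]$. Apply the lemma to the other $k-1$ coordinates, whose sum is $s-1\leq\lfloor s\rfloor$, with $T=\phi(r)\lfloor s\rfloor$ or $T=\theta(r)\lfloor s\rfloor$. Complete the resulting point to a vector $\by$ by putting $1$ in the position of the largest entry. There are $k$ positions and $k$ values of $\lfloor s\rfloor$, so at most $k^{C+2}\rho^{-(k-1)}$ vectors $\by$ arise. We take the vectors $\by/|\by|$ as centers.

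In the first case, with $D=D_\alpha(\bx/s\,\|\,\by/|\by|)$,
\begin{equation}
 s\phi(r)\geq\sum_id_\alpha(x_i,y_i)=s\phi(D)+d_\alpha\bigl(se^{D/\gamma},|\by|\bigr)\geq s\phi(D).
\end{equation}
In the second, with $D=D_\alpha(\by/|\by|\,\|\,\bx/s)$,
\begin{equation}
 s\theta(r)\geq\sum_id_\alpha(y_i,x_i)=s\theta(D)+d_\alpha\bigl(|\by|,se^{-D}\bigr)\geq s\theta(D).
\end{equation}
In either case $D\leq r$.
\end{proof}

Theorem~\ref{thm:main} does not determine the capacity of the DTP channel itself, since the adversary in part (c) has memory and real outputs. It shows that any higher rate must exploit more about the noise than Eq.~\eqref{eq:admissible}. For a fixed dark current the possible gain vanishes at high energy, because $\frac12\log(1+\snr)=\frac12\log\es+o(1)$ matches the result of \cite{LM}. Natural next questions are the worst-case capacity without a shared key, which is a packing problem, and the covering exponent for orders $\alpha<1$, where the construction in Eq.~\eqref{eq:dual} does not apply.

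\end{document}
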